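# Dimension-free Kernel Dictionaries for Online Multi-kernel Learning with Unknown Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online multi-kernel learners compete with the best member of a finite dictionary, which is typically a grid of Gaussian bandwidths. This paper determines what is lost between the grid points. In every dimension, a unit-norm function of bandwidth $\sigma$ lies within uniform distance $\prod_p|\sigma^2-\sigma_p^2|/(\sigma^2+\sigma_p^2)$ of a sum of functions of bandwidths $\sigma_1,\dots,\sigma_P$. In high dimension this product is sharp up to a factor $O(\sqrt P)$. If $\ln\sigma^2$ ranges over an interval of length $L$, accuracy $\epsilon$ therefore takes about $(2/\pi^2)L\ln(1/\epsilon)$ Gaussians when they are combined, but $\Theta(L/\epsilon)$ when one is selected. Among all shift-invariant dictionaries on $\mathbb R^d$, the optimal size is $\Theta(L\min\{\sqrt d,\ln(1/\epsilon)\})$. To compete with every bandwidth over $T$ slots, the random feature scheme Raker needs roughly $LT^{1/4}$ Gaussians or more, whereas $O(L\ln T)$ slightly blurred Gaussians suffice. Finally, the minimax regret against all bandwidths is $\Theta(\min\{T,\sqrt{T\ln(1+L)}\})$, with constants independent of the dimension.

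**Keywords:** online learning, multi-kernel learning, bandwidth selection, random features, Blaschke products, minimax regret.

## 1. Introduction

A Gaussian kernel method cannot start until its bandwidth is fixed, and a learner facing a data stream has no validation set on which to fix it. Online multi-kernel learning (MKL) postpones the decision by keeping a dictionary of candidates. The Raker scheme of Shen, Chen and Giannakis (2019) gives each candidate its own random feature (RF) learner, and mixes the learners with exponential weights. Its benchmark is the best function in the reproducing kernel Hilbert space (RKHS) of any one candidate. In the reported tests, the candidates are three Gaussians with $\sigma^2\in\{0.1,1,10\}$.

These three values stand in for an interval, yet the guarantee says nothing about $\sigma^2=3$. The *goal* of this paper is to find how many kernels, and which ones, a dictionary needs in order to represent every bandwidth in an interval.

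There are two obstacles: i) in high dimension the spectral measures of different Gaussians concentrate on different spheres, so their RKHS norms are not comparable uniformly in the dimension; and, ii) Raker replaces the MKL problem over a sum of RKHSs with a separable upper bound, which is minimized by a single kernel. We will see that the first obstacle costs only a logarithmic factor. The second makes the required Gaussian dictionary exponentially larger, but a change of dictionary removes this cost.

### 1.1 Related works

Three lines of work bear on the question.

**Inclusions between RKHSs.** Gaussian RKHSs are nested, with embedding norm $(\sigma/\sigma')^{d/2}$ for $\sigma'<\sigma$ (Steinwart et al., 2006; Zhang and Zhao, 2013). This yields a dictionary of size $O(Ld)$. Zhang and Zhao (2013, Prop. 3.4) also show that a dimension-free inclusion between scale mixtures of Gaussians forces one mixing measure to be absolutely continuous with respect to the other. Thus no scale mixture contains all bandwidths with a dimension-free norm. Covering the kernel family in a uniform metric, as in learning bounds for flexible kernels (Srebro and Ben-David, 2006), avoids $d$ but takes a number of kernels polynomial in $1/\epsilon$. The best previous size known to us is therefore $L\min\{d,\mathrm{poly}(1/\epsilon)\}$.

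**Online MKL.** Work following Raker has reduced its cost or changed its learners for a given finite dictionary (Ghari and Shen, 2020; Li and Liao, 2022; Rokhlin and Gurtovaya, 2025). With the dictionaries above, exponential weights give regret $O(\sqrt{T\ln(1+L\min\{d,T\})})$ against all bandwidths. Zhang et al. (2021) study online selection within a continuous kernel family. RFs drawn from several scales are also used in applications (Novelli et al., 2025; Patsatzis et al., 2026). We know of no earlier matching bounds for either the dictionary size or the regret.

**Approximation by exponentials.** The product in our first theorem is classical in Müntz theory, where it controls the distance from *one* exponential to the span of others (Newman, 1974; Borwein and Erdélyi, 1995). Here it is shown to control an entire RKHS ball in any dimension. To place the bandwidths, we adapt an identity of Fejér (1932) and apply the bounds of Beckermann and Townsend (2017).

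### 1.2 Our contributions

**c1)** The worst-case error of any Gaussian dictionary is identified, up to a factor $O(\sqrt P)$, as an explicit product. An extremal choice of bandwidths makes it exponentially small without increasing the norm (Theorems 1 and 2).

**c2)** For arbitrary shift-invariant dictionaries, the trade-off among size, norm, accuracy and dimension is determined up to absolute constants (Theorem 3). It improves $d$ to $\sqrt d$, and $\mathrm{poly}(1/\epsilon)$ to $\ln(1/\epsilon)$.

**c3)** Raker is shown to need polynomially many Gaussians, but only logarithmically many blurred ones (Theorems 4 and 5). The minimax regret for unknown bandwidth is determined in every dimension (Theorem 6).

**Outline.** Section 2 formulates the problem, Section 3 treats dictionaries, and Section 4 treats regret. Section 5 concludes, and the appendices contain the proofs.

**Notation.** The letters $c,c'$ denote positive absolute constants that may change from line to line. We write $\|f\|_\infty$ for the supremum over $\mathbb R^d$, and $\|X\|_q:=(\mathbb E|X|^q)^{1/q}$ for a random variable. A finite signed measure $\mu$ has total variation $\|\mu\|$ and Fourier transform $\hat\mu(\mathbf v):=\int e^{i\mathbf v^\top\mathbf x}\mu(d\mathbf x)$.

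## 2. Preliminaries and Problem Statement

Let $\kappa_\gamma(\mathbf x,\mathbf x'):=\exp(-\gamma\|\mathbf x-\mathbf x'\|^2)$, where $\gamma=1/(2\sigma^2)$, and let $\mathcal H_\gamma$ be its RKHS on $\mathbb R^d$. After rescaling the inputs, the unknown parameter lies in $[1,e^L]$ with $L=\ln(\sigma_{\max}^2/\sigma_{\min}^2)$. We assume $L\ge1$ throughout. The class to be represented is

$$\mathcal G:=\bigcup_{\gamma\in[1,e^L]}\{f\in\mathcal H_\gamma:\|f\|_{\mathcal H_\gamma}\le1\}.$$

Other radii follow by scaling. A dictionary is a list of kernels $k_1,\dots,k_P$ that admit random Fourier features, in the following sense.

**(as1)** *Each $k_p$ is continuous, positive semidefinite and shift-invariant, with $k_p(\mathbf x,\mathbf x)=1$.*

**Definition 1.** A dictionary *$(C,\epsilon)$-covers by combination* if every $f\in\mathcal G$ admits $f_p\in\mathcal H_{k_p}$ with

$$\Big\|f-\sum_pf_p\Big\|_\infty\le\epsilon,\qquad\sum_p\|f_p\|^2_{\mathcal H_{k_p}}\le C^2 .$$

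It *$(C,\epsilon)$-covers by selection* if this is always possible with only one nonzero $f_p$.

Combination corresponds to the direct sum of RKHSs in the original MKL problem, and selection to Raker's benchmark. Neither notion depends on the data.

We will work with the dual norm $N_k(\mu):=\max\{\int f\,d\mu:\|f\|_{\mathcal H_k}\le1\}$. If $\pi_k$ is the spectral probability measure of $k$, then

$$N_k(\mu)^2=\iint k\,d\mu\,d\mu=\int|\hat\mu|^2\,d\pi_k. \tag{1}$$

For $k=\kappa_\gamma$ we write $N_\gamma$, and the spectral measure is $\mathcal N(\mathbf 0,2\gamma\mathbf I)$.

**Lemma 1.** *Let $c_1,\dots,c_P,\epsilon\ge0$. Suppose $N_\gamma(\mu)\le\sum_pc_pN_{k_p}(\mu)+\epsilon\|\mu\|$ for all finitely supported $\mu$. Then every $f$ in the unit ball of $\mathcal H_\gamma$ admits $f_p$ with $\|f_p\|_{\mathcal H_{k_p}}\le c_p$ and $\|f-\sum_pf_p\|_\infty\le\epsilon$.*

*Proof.* Consider the functions $\sum_pf_p+e$ with $\|f_p\|_{\mathcal H_{k_p}}\le c_p$ and $\|e\|_\infty\le\epsilon$. They form a convex set, which is compact under pointwise convergence by weak compactness of Hilbert balls and Tychonoff's theorem. The continuous linear functionals for this topology are the finitely supported measures. The hypothesis says that none of them separates $f$ from the set. ∎

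## 3. Dictionaries for an Unknown Bandwidth

### 3.1 Gaussian dictionaries

For distinct $\gamma_1,\dots,\gamma_P>0$, define

$$B(z):=\prod_{q=1}^P\frac{z-\gamma_q}{z+\gamma_q},\qquad B_p(z):=\prod_{q\ne p}\frac{z-\gamma_q}{z+\gamma_q},\qquad a_p(\gamma):=\frac{4\gamma\gamma_p}{(\gamma+\gamma_p)^2}\,\frac{B_p(\gamma)}{B_p(\gamma_p)}.$$

In terms of bandwidths, $|B(\gamma)|=\prod_p|\sigma^2-\sigma_p^2|/(\sigma^2+\sigma_p^2)$.

**Theorem 1.** *Let $d\ge1$ and $\gamma>0$.*

*(i) Every $f$ in the unit ball of $\mathcal H_\gamma$ admits $f_p\in\mathcal H_{\gamma_p}$ with*

$$\Big\|f-\sum_pf_p\Big\|_\infty\le|B(\gamma)|,\qquad\|f_p\|_{\mathcal H_{\gamma_p}}\le|a_p(\gamma)|.$$

*(ii) For $f=\kappa_\gamma(\mathbf 0,\cdot)$ and any $f_p$ with $\sum_p\|f_p\|_{\mathcal H_{\gamma_p}}\le M$,*

$$\Big\|f-\sum_pf_p\Big\|_\infty\ge\frac{|B(\gamma)|-c(1+M)/\sqrt d}{4\sqrt{P+1}}.$$

*Proof.* See Appendix A. ∎

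In high dimension, the whole unit ball is thus hardly more difficult to approximate than one Gaussian bump. For the dictionary $\{0.1,1,10\}$ and $\sigma^2=\sqrt{10}$, the product is about $0.25$. The next theorem places the bandwidths so that the error and the norms are small together.

**Theorem 2.** *Let $\gamma_1,\dots,\gamma_P$ maximize $\prod_{p\ne q}|\gamma_p-\gamma_q|/(\gamma_p+\gamma_q)$ over $[1,e^L]^P$. In every dimension, these Gaussians $(1,\epsilon)$-cover by combination, with*

$$\epsilon=4P\exp\Big(-\frac{\pi^2(P-1)}{2(L+\ln4)}\Big). \tag{2}$$

*Conversely, any $P$ Gaussians satisfy $\max_{\gamma\in[1,e^L]}|B(\gamma)|\ge\exp(-\pi^2P/(2L))$.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *Fix $L$ and $C\ge1$, and let $\epsilon\to0$. The least number $P$ of Gaussians that $(C,\epsilon)$-cover in all dimensions is $\Theta(L/\epsilon)$ for selection. For combination, it satisfies*

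$$(1-o(1))\frac{2L}{\pi^2}\ln\frac1\epsilon\;\le\;P\;\le\;(1+o(1))\frac{2(L+\ln4)}{\pi^2}\ln\frac1\epsilon .$$

*Proof.* The claim on combination follows from Theorems 1(ii) and 2. For selection, apply Theorem 1 to one kernel at a time, so that $|B(\gamma)|=\tanh(|\ln(\gamma/\gamma_p)|/2)$. Some point of $[0,L]$ is at distance at least $L/(2P)$ from every $\ln\gamma_p$, and a uniform grid attains this distance. ∎

Over a wide range, combination asymptotically takes $1.07$ Gaussians per decade of $\sigma^2$ and per decimal digit of accuracy.

### 3.2 Arbitrary dictionaries

Could Laplacian, Cauchy or other kernels do better? And can any small dictionary work by selection? Both answers depend on

$$K:=\min\{\sqrt d,\ \ln(1/\epsilon)\}.$$

Set $b:=\max\{L/P,1/K\}$ and $u_p:=pL/P$, and define the *blurred Gaussians*

$$\bar k_p:=\int_{\mathbb R}\kappa_{e^s}\,\omega_p(s)\,ds,\qquad\omega_p(s):=\frac{b}{\pi\big(b^2+(s-u_p)^2\big)},\qquad p=1,\dots,P. \tag{3}$$

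Their RFs are easy to generate: draw a Cauchy variable $s\sim\omega_p$, and then $\mathbf v\sim\mathcal N(\mathbf 0,2e^s\mathbf I)$.

**Theorem 3.** *There is an absolute $\epsilon_0>0$ such that the following holds for all $d,P\ge1$.*

*(i) For $\epsilon\in(0,1)$, the dictionary (3) $(C,\epsilon)$-covers by selection with $C^2=c(1+KL/P)$.*

*(ii) For $\epsilon\le\epsilon_0$, every dictionary under (as1) that $(C,\epsilon)$-covers, even by combination, has $C^2\ge c'KL/P$.*

*Proof.* See Appendix C. ∎

The optimal trade-off is therefore $PC^2=\Theta(KL)$ over the whole range $1\le P\le KL$. At one end, $\Theta(KL)$ kernels preserve norms up to a constant. At the other, a single kernel serves every bandwidth with norm $\Theta(\sqrt{KL})$.

## 4. Online MKL with an Unknown Bandwidth

In slot $t$ the learner sees $\mathbf x_t\in\mathbb R^d$, predicts $\hat y_t$, and then observes a loss function $\ell_t$.

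**(as2)** *The sequence $\{\mathbf x_t,\ell_t\}_{t=1}^T$ is fixed in advance, and each $\ell_t:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz.*

Performance is measured against all bandwidths through

$$\mathrm{Reg}(T):=\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{f\in\mathcal G}\sum_{t=1}^T\ell_t(f(\mathbf x_t)).$$

### 4.1 Raker with a Gaussian dictionary

Raker draws $D$ independent frequencies $\mathbf v_{p,i}\sim\pi_{k_p}$ per kernel, and forms the unit vectors

$$\mathbf z_p(\mathbf x):=D^{-1/2}\big(\sin\mathbf v_{p,i}^\top\mathbf x,\ \cos\mathbf v_{p,i}^\top\mathbf x\big)_{i\le D}.$$

Starting from $\boldsymbol\theta_{p,1}=\mathbf 0$, it computes

$$\hat y_{p,t}=\boldsymbol\theta_{p,t}^\top\mathbf z_p(\mathbf x_t),\qquad\hat y_t=\sum_p\bar w_{p,t}\,\hat y_{p,t},\qquad\boldsymbol\theta_{p,t+1}=\boldsymbol\theta_{p,t}-\eta\,\ell_t'(\hat y_{p,t})\,\mathbf z_p(\mathbf x_t). \tag{4}$$

Here $\ell_t'$ is a subgradient, and $(\bar w_{p,t})_p$ is a probability vector determined before $\mathbf x_t$ arrives. We omit the regularizer of Shen et al. (2019), since our benchmark constrains the norm instead. The following bound holds for any rule that chooses the weights.

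**Theorem 4.** *Take any $P$ Gaussians, any $D$, any $\eta\in[12/T,1]$, and $d\ge8PT^2$. There is a sequence with absolute losses, fitted exactly by a member of $\mathcal G$, on which (4) incurs*

$$\mathbb E\,\mathrm{Reg}(T)\ge\frac T6\Big(\frac{\min\{1,L/P\}^2}{128}-3\eta\Big).$$

*Proof.* See Appendix D. ∎

With the usual stepsize $\eta=\Theta(T^{-1/2})$, regret of order $\sqrt T$ requires $P=\Omega(LT^{1/4})$. Increasing $D$ does not help. The small error in Theorem 1 relies on the components $f_p$ correcting one another, whereas (4) trains each of them to fit the labels alone.

### 4.2 Raker with a blurred dictionary

Since (3) covers by selection, it allows the learners to be trained separately. Let $[y]$ denote $y$ clipped to $[-1,1]$, and put $\tilde\ell_t(y):=\ell_t([y])+|y-[y]|$.

> **Algorithm 1** (Raker with clipping)
>
> 1. Draw the RFs. Set $\boldsymbol\theta_{p,1}=\mathbf 0$, $w_{p,1}=1$, $\eta=C/\sqrt T$ and $\eta'=\sqrt{2\ln P/T}$.
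> 2. For $t=1,\dots,T$:
>    - Compute $\hat y_{p,t}=\boldsymbol\theta_{p,t}^\top\mathbf z_p(\mathbf x_t)$ for each $p$.
>    - Predict $\hat y_t=\sum_pw_{p,t}[\hat y_{p,t}]\big/\sum_pw_{p,t}$, and observe $\ell_t$.
>    - Set $\boldsymbol\theta_{p,t+1}=\boldsymbol\theta_{p,t}-\eta\,\tilde\ell_t'(\hat y_{p,t})\,\mathbf z_p(\mathbf x_t)$.
>    - Set $w_{p,t+1}=w_{p,t}\exp(-\eta'\ell_t([\hat y_{p,t}]))$.

**Theorem 5.** *Assume (as1), (as2) and $T\ge3$. If the dictionary $(C,1/T)$-covers by selection, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}(T)\le C\sqrt T+\sqrt{2T\ln P}+CT/\sqrt D+1 .$$

*In particular, $P=\lceil L\min\{\sqrt d,\ln T\}\rceil$ blurred Gaussians give expected regret $O\big(\sqrt{T\ln(1+P)}+T/\sqrt D\big)$.*

*Proof.* See Appendix E. ∎

**Remark 1** (Averaging). The average of the $P$ kernels in Theorem 2 is a single kernel that $(\sqrt P,\epsilon)$-covers. Take $P=O(L\ln(LT))$ and $D\ge T$. By Theorem 5, one learner on this average has expected regret $O(\sqrt{TL\ln(LT)})$. By Theorem 4, Raker on the same Gaussians can incur $\Omega(T/\ln^2T)$ for fixed $L$. Kernel averaging, a baseline in Shen et al. (2019), thus has a guarantee that their weighted scheme lacks.

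**Remark 2** (Unknown dynamics). A cover is uniform in $\mathbf x$, so it applies separately to each piece of a switching comparator. Replacing all pieces by their approximants changes the total loss by at most $\epsilon T$. The same dictionary therefore serves adaptive schemes when the bandwidth itself changes over time.

### 4.3 Minimax regret analysis

In high dimension, Theorem 5 leaves a term $\sqrt{T\ln\ln T}$. By Theorem 3(ii), a smaller dictionary cannot remove it from that bound. The final result shows that the learning problem itself does not impose this term.

**Theorem 6.** *Under (as2), for all $d,T\ge1$, the minimax expected regret against $\mathcal G$ is*

$$\Theta\Big(\min\big\{T,\ \sqrt{T\ln(1+L)}\big\}\Big),$$

*with absolute constants. The lower bound holds for the absolute loss.*

*Proof.* See Appendix F. ∎

Not knowing the bandwidth thus multiplies the regret by a factor of order $\sqrt{\ln\ln(\sigma_{\max}/\sigma_{\min})}$ for wide ranges, and only by a constant for bounded ones.

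## 5. Concluding Remarks

Logarithmically many kernels represent a continuum of Gaussian bandwidths in any dimension. Gaussians achieve this only in combination, while blurred Gaussians achieve it one at a time and therefore suit separately trained learners.

All results here are worst-case, and no numerical tests are reported. The lower bounds allow inputs anywhere in $\mathbb R^d$. The strategy behind Theorem 6 is not computationally efficient. With $D\ge T$, Algorithm 1 matches it up to constants and an additive $O(\sqrt{T\ln\ln T})$. Removing this term efficiently remains open.

## Appendix A. Proof of Theorem 1

**Part (i).** We may assume that $\gamma$ is not one of the $\gamma_p$. Let $\mu=\sum_j\mu_j\delta_{\mathbf x_j}$ with $\|\mu\|=1$, and put

$$F(z):=\sum_{j,l}\mu_j\mu_l\,e^{-z\|\mathbf x_j-\mathbf x_l\|^2}. \tag{5}$$

This entire function satisfies $|F|\le1$ on $\Re z\ge0$. For real $z>0$ it equals $N_z(\mu)^2$, which is positive because Gaussian kernels are strictly positive definite.

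We first factor $F$ in the manner of Fejér and Riesz. Its zeros in $\Re z>0$ are nonreal and occur in conjugate pairs. Let $B_+$ be the Blaschke product of those with $\Im z>0$, and let $B_-(z):=\overline{B_+(\bar z)}$. By the Riesz factorization theorem, $F/(B_+B_-)$ is analytic, zero-free and bounded by 1 on $\Re z>0$. It therefore has an analytic square root $g$. Since $|B_+|=|B_-|$ on the positive axis, $h:=B_+g$ satisfies

$$|h|\le1\ \text{ on }\Re z>0,\qquad|h(z)|=N_z(\mu)\ \text{ for }z>0 .$$

For $\delta>0$, integrate

$$h(z+\delta)\,\frac{B(\gamma)}{B(z)}\,\frac{2\gamma}{z^2-\gamma^2}$$

around large right half-discs. The integrand is $O(|z|^{-2})$. Its residue at $\gamma$ is $h(\gamma+\delta)$. Since $B'(\gamma_p)=B_p(\gamma_p)/(2\gamma_p)$, its residue at $\gamma_p$ is $-a_p(\gamma)h(\gamma_p+\delta)$. Hence

$$h(\gamma+\delta)-\sum_pa_p(\gamma)h(\gamma_p+\delta)=B(\gamma)\int_{\mathbb R}\frac{h(iy+\delta)}{B(iy)}\,\frac{\gamma\,dy}{\pi(\gamma^2+y^2)}. \tag{6}$$

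The integral has modulus at most 1, because $|B(iy)|=1$. Letting $\delta\to0$ gives

$$N_\gamma(\mu)\le\sum_p|a_p(\gamma)|N_{\gamma_p}(\mu)+|B(\gamma)|,$$

and Lemma 1 proves (i).

The lower bounds rest on two auxiliary lemmas. Let $S:=\chi^2_d/d$. For $\mathbf v\sim\mathcal N(\mathbf 0,2\gamma\mathbf I)$, the variable $\|\mathbf v\|^2/(2d)$ has the law of $\gamma S$.

**Lemma 2.** *The density $\rho$ of $\ln S$ obeys $\rho(s)\le20\min\{\sqrt d,\,1/(\sqrt d\,s^2)\}$. Moreover, $\mathbb E\ln^2S\le c/d$, and $c_0:=\inf_d\Pr(|\ln S|\le d^{-1/2})>0$.*

*Proof.* With $a=d/2$, we have $\rho(s)=a^ae^{as-ae^s}/\Gamma(a)$. Stirling's bound $\Gamma(a)\ge\sqrt{2\pi}\,a^{a-1/2}e^{-a}$ and the inequality $e^s-1-s\ge\min\{s^2,|s|\}/3$ give

$$\rho(s)\le\sqrt d\,\exp\big(-d\min\{s^2,|s|\}/6\big).$$

The first claim follows because $xe^{-x/6}$ and $x^2e^{-x/6}$ are below 20 for $x\ge0$. The second follows by integration. The probability in the third is positive for each $d$, and has a positive limit by the central limit theorem. ∎

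**Lemma 3.** *Let $h$ be analytic on $\Re z>0$, continuous and $O(1/(1+|z|))$ on $\Re z\ge0$, and real on $(0,\infty)$. Suppose that $y\mapsto h(iy)$ is continuously differentiable for $y\neq0$, with*

$$|h(iy)|\le\frac{4A|y|}{1+y^2},\qquad\Big|\frac{d}{dy}h(iy)\Big|\le\frac{4A\beta}{1+y^2}.$$

*Then there is a signed measure $\mu$ on $\mathbb R^d$ with $\hat\mu(\mathbf v)=h(\|\mathbf v\|^2/(2d))$ and $\|\mu\|\le A\sqrt{4\pi\beta}$.*

*Proof.* By the Paley–Wiener theorem, $h(z)=\int_0^\infty m(r)e^{-zr}dr$ for a real $m\in L^2$. Plancherel's identity gives $\int m^2\le4A^2$ and $\int r^2m^2\le4A^2\beta^2$. As in Carlson's inequality, Cauchy–Schwarz yields

$$\Big(\int_0^\infty|m|\Big)^2\le\int_0^\infty\frac{dr}{\beta^2+r^2}\int_0^\infty(\beta^2+r^2)m^2\,dr\le4\pi A^2\beta .$$

Take $\mu:=\int_0^\infty m(r)\,\mathcal N(\mathbf 0,(r/d)\mathbf I)\,dr$. ∎

**Part (ii).** Rescale so that $\gamma=1$, and let $h(z):=4zB(z)/(1+z)^2$. We have

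$$|B'(iy)|\le\sum_p\frac{2\gamma_p}{\gamma_p^2+y^2}\le\frac P{|y|},$$

and the derivative of $z/(1+z)^2$ has modulus $1/(1+y^2)$ at $z=iy$. Lemma 3 thus applies with $A=1$ and $\beta=P+1$, giving $\|\mu\|\le4\sqrt{P+1}$.

Since $|h|\le2$ on the half-plane, Cauchy's estimate shows that $s\mapsto h(e^s)$ is 2-Lipschitz on $\mathbb R$. Also, $h(1)=B(1)$ and $h(\gamma_p)=0$. By (1) and Lemma 2,

$$\Big|\int f\,d\mu\Big|=|\mathbb Eh(S)|\ge|B(1)|-\frac c{\sqrt d},\qquad N_{\gamma_p}(\mu)=\big(\mathbb Eh(\gamma_pS)^2\big)^{1/2}\le\frac c{\sqrt d}.$$

The claim follows from

$$\Big|\int f\,d\mu\Big|\le M\max_pN_{\gamma_p}(\mu)+\|\mu\|\,\Big\|f-\sum_pf_p\Big\|_\infty .\qquad∎$$

## Appendix B. Proof of Theorem 2

The maximizers are distinct, and each $\gamma_p$ maximizes $|B_p|$ on $[1,e^L]$. Fix $\gamma\in[1,e^L]$ different from all $\gamma_p$, the other case being trivial. By Theorem 1(i), it suffices to bound $\sum_pa_p(\gamma)^2$ and $|B(\gamma)|$.

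**Norm.** Integrate $\frac{B(\gamma)^2}{B(z)^2}\frac{2\gamma}{z^2-\gamma^2}$ as in (6). On the imaginary axis $B^{-2}=\overline{B^2}$, so Poisson's formula shows that the residues sum to $B(\gamma)^4$. The residue at $\gamma$ is 1.

The residue at $\gamma_p$ is the derivative there of

$$z\mapsto B(\gamma)^2\,\frac{2\gamma(z+\gamma_p)^2}{B_p(z)^2(z^2-\gamma^2)}.$$

At $\gamma_p$ this function has value $a_p(\gamma)^2(\gamma_p^2-\gamma^2)/(2\gamma)$. Its logarithmic derivative there is $-\frac{\gamma_p^2+\gamma^2}{\gamma_p(\gamma_p^2-\gamma^2)}-2\beta_p$, where $\beta_p:=B_p'(\gamma_p)/B_p(\gamma_p)$. Therefore

$$\sum_pa_p(\gamma)^2\left[\frac{\gamma_p^2+\gamma^2}{2\gamma\gamma_p}+\beta_p\,\frac{\gamma_p^2-\gamma^2}{\gamma}\right]=1-B(\gamma)^4 .$$

First-order optimality of $\gamma_p$ gives $\beta_p(\gamma_p-\gamma)\ge0$. Each bracket is then at least 1, so $\sum_pa_p(\gamma)^2\le1$.

**Error.** For each $p$ we have $|B(\gamma)|\le|B_p(\gamma)|\le|B_p(\gamma_p)|$. By Cauchy's determinant formula,

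$$|B(\gamma)|^P\le\prod_p|B_p(\gamma_p)|=\det\mathbf X,\qquad X_{pq}:=\frac{2\sqrt{\gamma_p\gamma_q}}{\gamma_p+\gamma_q}.$$

We use the following result of Beckermann and Townsend (2017, Theorem 2.1 and Corollary 3.2). If $\boldsymbol\Lambda$ is diagonal with entries in $[1,R]$, and $\boldsymbol\Lambda\mathbf X+\mathbf X\boldsymbol\Lambda$ has rank one, then the singular values of $\mathbf X$ satisfy $s_{j+1}\le4e^{-\pi^2j/\ln(4R)}s_1$.

This applies with $\boldsymbol\Lambda=\mathrm{diag}(\gamma_p)$ and $R=e^L$, and here $s_1\le P$. Multiplying over $j=0,\dots,P-1$ and taking the $P$th root gives (2).

**Converse.** For any $\gamma_1,\dots,\gamma_P>0$,

$$\frac1L\int_0^L\ln|B(e^u)|\,du\ge\frac PL\int_{\mathbb R}\ln|\tanh(s/2)|\,ds=-\frac{\pi^2P}{2L}.\qquad∎$$

## Appendix C. Proof of Theorem 3

**Part (i).** Fix $u\in[0,L]$ and choose $p$ with $|u-u_p|\le b$. For $|y|\le b$ we have $1/\omega_p(u+s-y)\le\pi(9b^2+2s^2)/b$. Since $bK\ge1$, this implies

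$$\min\{K,\ 1/(Ks^2)\}\le11\pi bK\,\omega_p(u+s-y)\qquad(s\in\mathbb R,\ |y|\le b). \tag{7}$$

Note also that $bK\le1+KL/P$.

*Case $K=\sqrt d$.* The spectral measures of $\kappa_{e^u}$ and $\bar k_p$ are rotation invariant. Under them, $\ln(\|\mathbf v\|^2/(2d))$ has densities $\rho(\cdot-u)$ and $\rho*\omega_p$, respectively. By Lemma 2 and (7),

$$(\rho*\omega_p)(u+s)\ge c_0\min_{|y|\le1/K}\omega_p(u+s-y)\ge\frac{c_0\,\rho(s)}{220\pi bK}.$$

Thus (1) gives $N_{e^u}(\mu)^2\le c\,bK\,N_{\bar k_p}(\mu)^2$, and Lemma 1 applies with zero error.

*Case $K=\ln(1/\epsilon)$.* Take $F$ from (5). The function $s\mapsto F(e^{u+s})$ is analytic and bounded by 1 on $|\Im s|\le\pi/2$. We claim that for $\lambda>0$,

$$\Big|F(e^u)-\int_{\mathbb R}F(e^{u+s})\,\frac{\sin\lambda s}{\pi\sinh s}\,ds\Big|\le e^{-\pi\lambda/2}. \tag{8}$$

To see this, indent the contour below $0$ and split the sine into two exponentials. Move the $e^{i\lambda s}$ term to $\Im s=\pi/2$, which collects the residue $F(e^u)$. Move the other term to $\Im s=-\pi/2$. On both lines $|\sinh s|=\cosh\Re s$, and $\int_{\mathbb R}dx/\cosh x=\pi$. Each line thus contributes at most $e^{-\pi\lambda/2}/2$.

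Now average (8) over $\lambda\in[2K,4K]$. The error is at most $e^{-\pi K}\le\epsilon^2$, and the averaged weight satisfies

$$\Big|\frac{\cos2Ks-\cos4Ks}{2\pi Ks\sinh s}\Big|\le\min\{K,\ 1/(Ks^2)\}.$$

Since $F\ge0$ on the positive axis, (7) gives $N_{e^u}(\mu)^2\le11\pi bK\,N_{\bar k_p}(\mu)^2+\epsilon^2$. Take square roots and apply Lemma 1.

**Part (ii).** Let $\lambda:=\min\{\sqrt d,\frac14\ln(1/\epsilon)\}$. Then $\lambda\ge K/4$, and $\lambda\ge1$ if $\epsilon_0\le e^{-4}$. Put

$$\psi(s):=\frac{\sin\lambda s}{\lambda\sinh s},\qquad h(z):=\psi(\ln z),\qquad h(0):=0 .$$

On the closed half-plane, $h(z)=O(\min\{|z|,1/|z|\})$. At $s=\ln(iy)$, both $|\sin\lambda s|$ and $|\cos\lambda s|$ are at most $e^{\pi\lambda/2}$, while $|\cosh s|\le|\sinh s|=(1+y^2)/(2|y|)$. Lemma 3 thus applies with $A=e^{\pi\lambda/2}/(2\lambda)$ and $\beta=\lambda+1$. Dilating the resulting measure gives, for each $u$, a measure $\mu_u$ with

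$$\hat\mu_u(\mathbf v)=\psi\big(\ln(\|\mathbf v\|^2/(2d))-u\big),\qquad\|\mu_u\|\le3e^{2\lambda}\le3\epsilon^{-1/2}.$$

For $|s|\le d^{-1/2}$ we have $\psi(s)\ge\sin1/\sinh1>2^{-1/2}$. Hence $N_{e^u}(\mu_u)^2=\mathbb E\psi(\ln S)^2\ge c_0/2$. On the other hand, (1) and Fubini's theorem give

$$\int_0^L\sum_pN_{k_p}(\mu_u)^2\,du\le P\int_{\mathbb R}\psi^2\le\frac{\pi P}\lambda .$$

Choose $u\in[0,L]$ at which the integrand is at most $\pi P/(\lambda L)$. Apply the cover to the function in $\mathcal G$ that attains $N_{e^u}(\mu_u)$. By Cauchy–Schwarz,

$$\sqrt{c_0/2}\le C\sqrt{\pi P/(\lambda L)}+3\sqrt\epsilon .$$

For small enough $\epsilon_0$, this yields $C^2\ge c'KL/P$. ∎

## Appendix D. Proof of Theorem 4

Put $\Delta:=\min\{1,L/P\}$, and choose $\gamma\in[1,e^L]$ with $|\ln(\gamma_p/\gamma)|\ge\Delta/2$ for all $p$. Change units so that $\gamma=1$. Let $\ell_t(y)=|y-e^{-\|\mathbf x_t\|^2}|$, so that a member of $\mathcal G$ has zero loss.

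The inputs come in independent blocks of three. The first two equal $\mathbf 0$. The third is drawn from $\mathcal N(\mathbf 0,(r/d)\mathbf I)$, with $r$ uniform on $\{1,2\}$. It suffices to prove the bound on average over this random sequence.

**Every learner fits the origin.** Consider $\delta:=|\boldsymbol\theta_{p,t}^\top\mathbf z_p(\mathbf 0)-1|$, which starts at 1. A slot at the origin replaces $\delta$ with at most $\max\{\delta-\eta,\eta\}$. Any other slot increases it by at most $\eta$. So $\delta\le\eta$ for all $p$ at the third slot of each block with index at least $1/\eta$. There are at least $T/3-1-1/\eta\ge T/6$ such slots. Fix one of them, $t$.

**This determines the mean prediction elsewhere.** Given $r$ and the frequencies, the sine coordinates of $\mathbf z_p(\mathbf x_t)$ have mean 0. The cosine coordinates have means $D^{-1/2}e^{-r\gamma_pS_{p,i}}$, where each $S_{p,i}$ has the law of $S$.

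For all $a,s>0$ we have $|e^{-as}-e^{-a}|\le2|s-1|$, and $\mathrm{Var}\,S=2/d$. So the distance $e_{p,r}$ between the mean of $\mathbf z_p(\mathbf x_t)$ and $e^{-r\gamma_p}\mathbf z_p(\mathbf 0)$ satisfies

$$\mathbb E\max_pe_{p,r}\le\sqrt{8P/d}\le1/T .$$

Likewise, the mean label $\mathbb Ee^{-rS}$ is within $1/T\le\eta$ of $e^{-r}$.

Define $m_r:=\sum_p\bar w_{p,t}e^{-r\gamma_p}-e^{-r}$. Condition on the past, the frequencies and $r$. By Jensen's inequality and $\|\boldsymbol\theta_{p,t}\|\le\eta T$, the conditional expected loss in slot $t$ is at least

$$|m_r|-2\eta-\eta T\max_pe_{p,r}.$$

**No weights fit both radii.** The map $s\mapsto e^{-e^s}$ is monotone, and its slope has modulus at least $1/4$ on $|s|\le1/2$. Therefore

$$|m_1|+|m_2|\ge m_2-\tfrac2e\,m_1=\sum_p\bar w_{p,t}\big(e^{-\gamma_p}-e^{-1}\big)^2\ge\Delta^2/64 .$$

Since $r$ is independent of the weights, the expected loss in slot $t$ is at least $\Delta^2/128-3\eta$. All losses are nonnegative, so summing over these slots proves the theorem. ∎

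## Appendix E. Proof of Theorem 5

Fix $f\in\mathcal G$. Choose $p$ and $g\in\mathcal H_{k_p}$ with norm at most $C$ and $\|f-g\|_\infty\le1/T$. The feature representation of $\mathcal H_{k_p}$ gives

$$g(\mathbf x)=\mathbb E_{\mathbf v\sim\pi_{k_p}}\big[\mathbf a(\mathbf v)^\top(\sin\mathbf v^\top\mathbf x,\ \cos\mathbf v^\top\mathbf x)\big],\qquad\mathbb E\|\mathbf a(\mathbf v)\|^2\le C^2 .$$

Let $\boldsymbol\theta^*:=D^{-1/2}(\mathbf a(\mathbf v_{p,i}))_{i\le D}$. Then $\mathbb E\|\boldsymbol\theta^*\|^2\le C^2$, and $\mathbb E|\boldsymbol\theta^{*\top}\mathbf z_p(\mathbf x_t)-g(\mathbf x_t)|\le C/\sqrt D$ for each $t$.

The function $\tilde\ell_t$ is convex and 1-Lipschitz. It dominates $\ell_t([\cdot])$ and agrees with $\ell_t$ at $f(\mathbf x_t)\in[-1,1]$. The standard bound for online gradient descent gives

$$\sum_t\ell_t([\hat y_{p,t}])\le\sum_t\tilde\ell_t\big(\boldsymbol\theta^{*\top}\mathbf z_p(\mathbf x_t)\big)+\frac{\|\boldsymbol\theta^*\|^2}{2\eta}+\frac{\eta T}2 .$$

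The expectation of the right side is at most $\sum_t\ell_t(f(\mathbf x_t))+CT/\sqrt D+1+C\sqrt T$.

In each slot, the losses $\ell_t([\hat y_{p,t}])$ of the $P$ learners lie in an interval of length 2. Exponential weights therefore add at most $\sqrt{2T\ln P}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The last claim follows from Theorem 3(i) with $\epsilon=1/T$. ∎

## Appendix F. Proof of Theorem 6

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. Call $(\mathbf x_s)$ *predictable* if $\mathbf x_s$ is a function of $\xi_1,\dots,\xi_{s-1}$.

The main step controls the derivative of the kernel with respect to the log-bandwidth. It uses PAC-Bayesian smoothing with Gaussian posteriors, as in Catoni and Giulini (2017), applied to martingales as in Seldin et al. (2012). Since the inputs are unbounded, each posterior is expressed relative to a randomly chosen earlier input.

**Lemma 4.** *Let $\phi(r):=re^{-r}$. For predictable $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ and $q\ge2$,*

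$$\Big\|\sup_{\mathbf x\in\mathbb R^d}\Big|\sum_{s\le n}\xi_s\,\phi(\|\mathbf x-\mathbf x_s\|^2)\Big|\,\Big\|_q\le c\sqrt{qn}.$$

*Proof.* **Prior.** A parameter is a tuple $(\tau,\tau',\boldsymbol\zeta,\zeta_0)\in\{1,\dots,n+1\}^2\times\mathbb R^d\times\mathbb R$. For $\tau\le s<\tau'$, put

$$\boldsymbol\delta:=\mathbf x_s-\mathbf x_\tau,\qquad R:=\|\boldsymbol\delta\|^2-2\boldsymbol\zeta^\top\boldsymbol\delta+\zeta_0,\qquad\nu:=\frac{4\|\boldsymbol\delta\|^2+1}{32},\qquad g_s:=(R+\nu)e^{-R-\nu/2}.$$

Set $g_s:=0$ for all other $s$. For each fixed parameter, $g_s$ is predictable.

Under the prior $\Pi$ the components are independent, and $(\boldsymbol\zeta,\zeta_0)\sim\mathcal N(\mathbf 0,\mathbf I/32)$. Each of $\tau,\tau'$ has mass $1/2$ at $n+1$ and mass $1/(2n)$ at every other value. Since $\cosh a\le e^{a^2/2}$, the variable

$$Z_\lambda:=\mathbb E_\Pi\exp\Big(\lambda\sum_s\xi_sg_s-\frac{\lambda^2}2\sum_sg_s^2\Big)$$

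has mean at most 1. For every outcome of the signs, every $\lambda>0$ and every distribution $Q$, the Donsker–Varadhan inequality gives

$$\mathbb E_Q\sum_s\xi_sg_s\le\frac\lambda2\,\mathbb E_Q\sum_sg_s^2+\frac{\mathrm{KL}(Q\|\Pi)+\ln Z_\lambda}\lambda . \tag{9}$$

**Posteriors.** Fix the signs and $\mathbf x$. Put $r_s:=\|\mathbf x-\mathbf x_s\|^2$ for $s\le n$, and $r_{n+1}:=0$. For $j\ge0$, draw $U_j$ independently and uniformly from $(2^{-j}n,2^{1-j}n]$. Let $\tau_j$ be the first $s\le n$ with $\sum_{l\le s}e^{-r_l}\ge U_j$, or $n+1$ if there is none.

Then $\tau_0=n+1$, the sequence $\tau_j$ is nonincreasing, and $\tau_j=1$ for large $j$. The intervals $[\tau_{j+1},\tau_j)$ thus partition $\{1,\dots,n\}$. Furthermore,

$$\Pr(\tau_j=s)\le\frac{2^je^{-r_s}}n\quad(s\le n),\qquad\sum_{s<\tau_j}e^{-r_s}\le2^{1-j}n. \tag{10}$$

Under $Q_j$, let $(\tau,\tau')=(\tau_{j+1},\tau_j)$. Given these, let $(\boldsymbol\zeta,\zeta_0)$ be Gaussian with covariance $\mathbf I/32$. Its mean is $(\mathbf x-\mathbf x_\tau,r_\tau)$ if $\tau\le n$, and zero otherwise.

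Given $\tau$ and $\tau'$ with $\tau\le s<\tau'$, we have $R\sim\mathcal N(r_s,\nu)$ and $\nu\le(r_s+r_\tau)/4+1/32$. Gaussian integration yields

$$\mathbb E[g_s\mid\tau,\tau']=\phi(r_s),\qquad\mathbb E[g_s^2\mid\tau,\tau']=\big((r_s-\nu)^2+\nu\big)e^{\nu-2r_s}\le c\,e^{r_\tau/3}e^{-r_s}.$$

The first identity and the partition property give $\sum_j\mathbb E_{Q_j}g_s=\phi(r_s)$.

By (10), $\mathbb E_{Q_j}e^{r_\tau}\le2^{j+2}$. Jensen's inequality then gives $\mathbb E_{Q_j}e^{r_\tau/3}\le2^{(j+2)/3}$, and Markov's inequality gives $\mathbb E_{Q_j}(r_\tau+r_\tau^2)\le c(1+j)^2$. Also by (10), the likelihood ratio of $\tau_j$ to its prior is at most $2^{j+1}$. Consequently,

$$\mathbb E_{Q_j}\sum_sg_s^2\le c\,2^{-2j/3}n,$$

$$\mathrm{KL}(Q_j\|\Pi)\le(2j+3)\ln2+16\,\mathbb E_{Q_j}(r_\tau+r_\tau^2)\le c(1+j)^2 .$$

**Summation.** Apply (9) to $Q_j$ with $\lambda_j:=2^{j/3}\sqrt{q/n}$, and sum over $j$ to obtain

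$$\sum_s\xi_s\phi(r_s)\le\sum_{j\ge0}2^{-j/3}\Big[c\sqrt{qn}+\sqrt{n/q}\,\big(c(1+j)^2+\ln_+Z_{\lambda_j}\big)\Big].$$

The right side does not depend on $\mathbf x$. Since $\Pr(\ln Z_\lambda>a)\le e^{-a}$, we have $\|\ln_+Z_\lambda\|_q\le q$. The right side thus has $L^q$ norm at most $c\sqrt{qn}$. The same argument with $-g_s$ bounds the negative of the sum. ∎

**Complexity of $\mathcal G$.** For a predictable sequence, let

$$\Phi(u):=\Big\|\sum_{t\le T}\xi_t\,\kappa_{e^u}(\mathbf x_t,\cdot)\Big\|^2_{\mathcal H_{e^u}},\qquad\Phi'(u)=-2\sum_t\xi_t\sum_{s<t}\xi_s\,\phi\big(e^u\|\mathbf x_t-\mathbf x_s\|^2\big).$$

A Hilbert-valued martingale $M$ with $T$ increments of norm at most 1 satisfies $\Pr(\|M_T\|\ge a)\le2e^{-a^2/(2T)}$ (Pinelis, 1994). Hence $\|\Phi(u)\|_q\le cqT$.

Real martingale differences satisfy $\|\sum_tX_t\|_q^2\le(q-1)\sum_t\|X_t\|_q^2$ for $q\ge2$ (Rio, 2009). Together with Lemma 4 for the inputs $e^{u/2}\mathbf x_s$, this gives $\|\Phi'(u)\|_q\le cqT$.

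On a unit interval $J$ we have $\sup_J\Phi\le\int_J(\Phi+|\Phi'|)$, so $\|\sup_J\Phi\|_q\le cqT$. Cover $[0,L]$ by $\lceil L\rceil$ such intervals, and take $q=2+\ln\lceil L\rceil$. Then

$$\mathbb E\sup_{f\in\mathcal G}\sum_t\xi_tf(\mathbf x_t)=\mathbb E\sup_{[0,L]}\sqrt\Phi\le\big(c\lceil L\rceil^{1/q}qT\big)^{1/2}\le c\sqrt{T\ln(1+L)}. \tag{11}$$

**Upper bound.** We use the relaxation strategy of Rakhlin et al. (2012). Write $\ell'_s$ for a subgradient of $\ell_s$ at $\hat y_s$, and define

$$V_t:=\sup\ \mathbb E\sup_{f\in\mathcal G}\Big[\sum_{s>t}\xi_sf(\mathbf x_s)-\sum_{s\le t}\ell'_s\,f(\mathbf x_s)\Big].$$

The outer supremum runs over predictable future inputs. Once $\mathbf x_t$ is known, $V_t$ is a convex 1-Lipschitz function $V_t(a)$ of $a=\ell_t'\in[-1,1]$. Predict

$$\hat y_t:=\tfrac12\big(V_t(-1)-V_t(1)\big)\in[-1,1].$$

The convex function $a\hat y_t+V_t(a)$ equals $\frac12(V_t(1)+V_t(-1))\le V_{t-1}$ at both $a=\pm1$. Hence $\ell_t'\hat y_t+V_t\le V_{t-1}$. By convexity of the losses,

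$$\mathrm{Reg}(T)\le\sum_t\ell_t'\,\hat y_t+V_T\le V_0 ,$$

and (11) bounds $V_0$. The regret is also at most $2T$.

**Lower bound.** Let $\ell_t(y)=|y-\xi_t|$ with predictable inputs. Every learner has expected loss at least 1 per slot, while $f\in\mathcal G$ loses $1-\xi_tf(\mathbf x_t)$. The expected regret is thus at least the left side of (11). If $L<2$, taking $\mathbf x_t=\mathbf 0$ gives $\sqrt{T/2}$ by Khintchine's inequality.

For $L\ge2$ we use the block argument of Ben-David et al. (2009). Form $n:=\min\{T,\lfloor\log_2(L+2)\rfloor-1\}$ blocks of $\lfloor T/n\rfloor$ slots, and put $\mathbf x_t=\mathbf 0$ in any remaining slots.

Maintain an interval $J$, initially $[0,L]$. Throughout a block, present one point with $\|\mathbf x\|^2=e^{-u_0}$, where $u_0$ is the midpoint of $J$. If the signs in the block have positive sum, keep the part of $J$ with $u\le u_0-1$. Otherwise keep the part with $u\ge u_0+1$. Each step halves $|J|+2$, so some $u$ survives all $n$ blocks.

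Take $f=\kappa_{e^u}(\mathbf 0,\cdot)$. Its value is at least $e^{-1/e}>0.68$ on blocks with positive sum, and at most $e^{-e}<0.08$ on the others. Subtracting the constant $0.38$ does not change the expectation, and the remaining slots contribute mean zero. By Khintchine's inequality,

$$\mathbb E\sum_t\xi_tf(\mathbf x_t)\ge0.3\,n\sqrt{\lfloor T/n\rfloor/2}\ge0.15\sqrt{nT}\ge c\min\big\{T,\sqrt{T\ln(1+L)}\big\}.$$

The sequence does not depend on the learner's predictions, so some fixed realization attains this bound. ∎
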